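# HOW MANY STRATEGIES CAN BE MIXED IN DENSITY ESTIMATION?

Claude

*Autonomous unpublished manuscript*

Yang (2000) showed that countably many density classes with regular nonparametric risk rates always admit one estimator attaining all their minimax rates under Kullback–Leibler loss. We determine how far countability can be relaxed. For densities on $[0,1]$, the conclusion holds for all collections of $\kappa$ such classes if and only if every union of $\kappa$ Lebesgue null sets is null. The same is true under squared $L_2$ loss for uniformly bounded classes, and the threshold is already attained by trigonometric ellipsoids with common semiaxes. Hence the adaptation theorem for $\aleph_1$ classes is independent of the ZFC axioms, if these are consistent. At the parametric rate, countability cannot be relaxed at all: we construct continuum many smooth one-parameter models of which exactly the countable subcollections admit adaptation. Finally, for regular classes increasing in $d$ hyperparameters, Kullback–Leibler adaptation is possible outside a set of Hausdorff dimension at most $d-1$, and this is sharp for $d\ge2$.

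*Key words and phrases.* Density estimation, minimax adaptation, mixing strategies, additivity of measure, independence results.

## 1. Introduction

General methods of adaptive estimation usually start from a countable list. This is so for minimum description length in Barron and Cover (1991), for penalized model selection in Barron, Birgé and Massart (1999) and for the mixtures of Catoni (1997) and Yang (2000). In Yang's Kullback–Leibler (K-L) theorem, countability is the only assumption on the list of strategies. The collections used in practice are typically uncountable, and they are reduced to countable ones by a discretization specific to each problem. The general question of which collections admit adaptation is discussed in Lepskii (1991) and Lepski (2015).

We ask how large a collection can be if its size is again the only restriction. The answer is the *additivity of measure*, $\operatorname{add}(\mathcal N)$, the least number of Lebesgue null sets whose union is not null. Any smaller collection of strategies can be combined with cumulative K-L regret growing as slowly as one wishes, uniformly in the density. At cardinality $\operatorname{add}(\mathcal N)$, any prescribed rate can fail, and so can finiteness of the K-L risk. We also determine how many estimators are needed to serve all regular classes, and the threshold for $L_2$ adaptation along subsequences.

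To our knowledge, only the two ends of this range were known. Countable collections can be combined by the results above. Collections of size continuum sometimes cannot, by the slow-rate theorems of Devroye (1983) and Birgé (1986) and the nonexistence of universal codes on infinite alphabets [Kieffer (1978)]. Ryabko (2010) showed that if a family of processes admits a consistent predictor, then a countable mixture is one. Our positive result concerns the existence of such a procedure.

Independence from ZFC in learning theory was discovered by Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff (2019); see Ben-David, Mansouri and Mehrotra (2026) for later developments. In the original example, the threshold concerns the size of the sample space, and Hart (2019) showed that the learners cannot be Borel measurable. Here the estimators are Borel, the losses are standard, and the classes may be compact convex sets of continuous densities. What is undecidable is the general theorem for collections of size $\aleph_1$. The collections at the threshold are not given explicitly.

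The set-theoretic tool is Bartoszyński's (1984, 1987) combinatorial description of measure and category, surveyed in Cardona and Mejía (2023). Using it to dominate summable sequences and integrable functions is an idea of Bartoszyński (1984) and Fremlin (1991). What we supply are the reductions, in both directions, between this combinatorics and statistical risk.

### 1.1. Notation and background

The observations $X_1,X_2,\ldots$ are i.i.d. with density $f$ with respect to Lebesgue measure $\mu$ on $[0,1]$. A strategy $\delta$ is a sequence of Borel functions $\hat f_{\delta,n}(x;x^n)$, $n\ge0$, each a density in $x$. With $D$ the K-L divergence, put
$$R(f;n;\delta)=ED(f\|\hat f_{\delta,n}),\qquad r(f;n;\delta)=E\|f-\hat f_{\delta,n}\|_2^2 .$$
Let $R_{\rm seq}(f;n;\delta)$ be the average of $R(f;i;\delta)$ over $0\le i\le n$.

A strategy determines joint densities $q_{\delta,n}=\prod_{i=0}^n\hat f_{\delta,i}(x_{i+1};x^i)$. Conversely, any consistent sequence of joint densities determines a strategy by conditioning. Let $\bar\delta$ be the strategy producing $(n+1)^{-1}\sum_{i\le n}\hat f_{\delta,i}$. Convexity and the chain rule give
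$$R(f;n;\bar\delta)\le R_{\rm seq}(f;n;\delta)=\frac{D(f^{\otimes(n+1)}\|q_{\delta,n})}{n+1}.\tag{1}$$

The *mixture* of countably many strategies $\delta_j$, with weights $\pi_j$ summing to 1, has joint densities $\sum_j\pi_jq_{\delta_j,n}$. By Theorem 1 of Yang (2000), it satisfies
$$R_{\rm seq}(f;n;\delta)\le\inf_j\Big\{R_{\rm seq}(f;n;\delta_j)+\frac{\log(1/\pi_j)}{n+1}\Big\}.\tag{2}$$
Let $p_1,\ldots,p_M$ be densities bounded by $A$. His Theorem 2, applied to the constant strategies $(p_i+1)/2$, gives an estimator such that for all $f\le A$,
$$E\|f-\hat f_n\|_2^2\le C_A\Big\{\min_i\|f-p_i\|_2^2+\frac{\log M}{n+1}\Big\}.\tag{3}$$
Throughout, $C_A$ denotes a constant depending only on $A$.

Let $R_n$ be the minimax risk of a class $\mathcal F$ under the loss in question. Following Yang, we say that $\mathcal F$ has a regular nonparametric rate, or is *regular*, if $0<R_n<\infty$ for $n\ge0$ and $\sum_{i=0}^nR_i\le CnR_n$ for $n\ge1$. Then
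$$R_{\lfloor n/2\rfloor}=O(R_n),\qquad (\log n)/n=O(R_n).\tag{4}$$
The first bound holds because $R_n$ is nonincreasing. For the second, insert $R_i\ge R_0/(Ci)$ into the sum.

A strategy is *optimal* for $\mathcal F$ if its maximum risk over $\mathcal F$ is $O(R_n)$. It is *adaptive* for a collection if it is optimal for each member. The constants may depend on the member.

Besides $\operatorname{add}(\mathcal N)$ we need two cardinals. The first, $\operatorname{cof}(\mathcal N)$, is the least size of a family of null sets such that every null set lies in one of them. The second, $\operatorname{cov}(\mathcal M)$, is the least number of nowhere dense sets covering $[0,1]$. They satisfy
$$\aleph_1\le\operatorname{add}(\mathcal N)\le\operatorname{cov}(\mathcal M)\le\operatorname{cof}(\mathcal N)\le2^{\aleph_0},$$
and each inequality is consistently strict [Bartoszyński and Judah (1995)]. We write $\mathbb N=\{1,2,\ldots\}$.

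Section 2 treats strategies and Section 3 treats classes. Section 4 considers hyperparameters, and Section 5 considers dependent data. All proofs are in Section 6.

## 2. Combining uncountably many strategies

### 2.1. Risk bounds below the threshold

**THEOREM 1.** *Let $\{\delta_j,\ j\in J\}$ be strategies with $|J|<\operatorname{add}(\mathcal N)$, and let $1\le a_n\to\infty$.*

1. *There are a strategy $\delta$ and integers $n_j$ such that, for every $j$ and $n\ge n_j$,*
$$q_{\delta_j,n}\le e^{a_n}q_{\delta,n}\quad\text{a.e.}\tag{5}$$
*Consequently, for every density $f$ and $n\ge n_j$,*
$$R(f;n;\bar\delta)\le R_{\rm seq}(f;n;\delta)\le R_{\rm seq}(f;n;\delta_j)+\frac{a_n}{n+1}.\tag{6}$$
2. *For each $A\ge1$ there are a strategy $\Delta$ and integers $n_j$ such that, for every $j$, $f\le A$ and $n\ge n_j$,*
$$r(f;n;\Delta)\le C_A\{r(f;\lfloor n/2\rfloor;\delta_j)+a_n/n\}.$$

**REMARKS.** (i) Uncountably many strategies cannot all receive positive weight. The strategy $\delta$ is instead a countable mixture of new strategies, assembled from approximations to the given ones.

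(ii) For uncountable $J$, the sequence $a_n$ in (6) cannot be replaced by constants $C_j$. Take distinct constant strategies $f_j$. Bounded cumulative risk at $f_j$ makes $f_j^{\otimes\infty}$ absolutely continuous with respect to the law defined by $\delta$. These product measures are mutually singular, so this can happen for only countably many $j$.

### 2.2. Lower bounds at the threshold

Let $\varphi_i(x)=\sqrt2\cos(2\pi ix)$, and let $\nu(k,l)=2^{k-1}(2l-1)$, a bijection from $\mathbb N^2$ to $\mathbb N$. Fix $s>1/2$ and put $L=(8\sum_kk^{-2s})^{-1/2}$. For $z\in\mathbb N^{\mathbb N}$ define
$$\mathcal E_z=\Big\{1+\sum_{k\ge1}\theta_k\varphi_{\nu(k,z(k))}:\ \sum_kk^{2s}\theta_k^2\le L^2\Big\}.$$
These ellipsoids differ only in the frequencies they use. By Cauchy–Schwarz, their members are continuous densities with values in $[1/2,3/2]$. Each has minimax rate $n^{-2s/(2s+1)}$ under both losses (see Section 6). Let $f_z\in\mathcal E_z$ be the density with coefficients $t_k=L2^{-k}k^{-s}$, and put
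$$e_n(z;\delta)=E_{f_z}\|f_z-\hat f_{\delta,n}\|_1^2 .$$
Since $\|f-g\|_1^2\le\min\{\|f-g\|_2^2,\,2D(f\|g)\}$, lower bounds on $e_n$ apply to both losses.

**THEOREM 2.** *Let $0<\rho_n\to0$.*

1. *There is a set $Z$ of size $\operatorname{add}(\mathcal N)$ such that every strategy has $\limsup_ne_n(z;\delta)/\rho_n=\infty$ for some $z\in Z$.*
2. *There is a set $Z$ of size $\operatorname{cov}(\mathcal M)$ such that every strategy has $\lim_ne_n(z;\delta)/\rho_n=\infty$ for some $z\in Z$.*
3. *There is a set of $\operatorname{add}(\mathcal N)$ densities, not required to be bounded, such that every strategy has infinite K-L risk at all sample sizes for one of them.*

A constant strategy has zero risk at its own density. So for $\operatorname{add}(\mathcal N)$ strategies, no prescribed remainder tending to zero is valid in Theorem 1, even with factors depending on $j$ and $f$. By part 3, K-L consistency can be lost as well.

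## 3. Adaptation over uncountably many classes

**THEOREM 3.** *Consider either all regular classes under K-L loss, or all regular classes bounded by a fixed $A\ge3/2$ under squared $L_2$ loss.*

1. *The least size of a collection with no adaptive strategy is $\operatorname{add}(\mathcal N)$.*
2. *The least size of a set of strategies containing an optimal one for every class is $\operatorname{cof}(\mathcal N)$.*
3. *Under squared $L_2$ loss, suppose that optimality is required only along a subsequence of sample sizes, which may depend on the class. Then the least size in part 1 becomes $\operatorname{cov}(\mathcal M)$.*

*All three values are unchanged if only the ellipsoids $\mathcal E_z$ are considered.*

Under the continuum hypothesis, $\operatorname{add}(\mathcal N)=\aleph_1$. Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, one has $\operatorname{add}(\mathcal N)=2^{\aleph_0}$ [Martin and Solovay (1970)]. Both hypotheses are consistent relative to ZFC, which gives the following.

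**COROLLARY.** *If ZFC is consistent, it neither proves nor refutes that every collection of $\aleph_1$ regular classes has an adaptive strategy under K-L loss. The same holds for collections of $\aleph_1$ ellipsoids $\mathcal E_z$, under either loss.*

In the Sacks model, $\operatorname{cof}(\mathcal N)=\aleph_1<2^{\aleph_0}$. By part 2, fewer than continuum many strategies there suffice to attain the K-L rate of every regular class.

Classes with rate $1/n$ are not regular. For countable collections this is no obstacle, as Catoni (1997) showed by splitting the sample. For uncountable collections the situation is different, whatever the value of $\operatorname{add}(\mathcal N)$.

**THEOREM 4.** *There are models $\mathcal P_b=\{p_{b,t}:0\le t\le1\}$, indexed by $b\in\{0,1\}^{\mathbb N}$, such that $p_{b,t}(x)$ is $C^\infty$ in $(t,x)$ with values in $[1/2,3/2]$, and the following holds under either loss. Each model has minimax risk of order $1/n$, and a subcollection has an adaptive strategy if and only if it is countable.*

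By Theorem 1, fewer than $\operatorname{add}(\mathcal N)$ of these models can still be estimated simultaneously at squared $L_2$ rate $a_n/n$, for any $a_n\to\infty$.

## 4. An illustration with hyperparameters

For his piecewise Besov classes, Yang (2000, Section 4.2) discretizes the hyperparameters and appeals to continuity. The next result shows how much of this works under monotonicity alone. Call $\{\mathcal F_\theta,\ \theta\in[0,1]^d\}$ *increasing* if $\mathcal F_\theta\subset\mathcal F_{\theta'}$ whenever $\theta\le\theta'$ in every coordinate.

**THEOREM 5.** *Under K-L loss, every increasing family of regular classes has a strategy that is optimal for all $\theta$ outside a set of Hausdorff dimension at most $d-1$. For each $d\ge2$ there is such a family for which every strategy fails to be optimal on a set of positive $(d-1)$-dimensional Hausdorff measure.*

The strategy is the averaged mixture over dyadic values of $\theta$. In particular, it adapts at almost every $\theta$ with no continuity assumption.

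## 5. Prediction for dependent data

Inequality (5) does not involve the law of the data. Together with the chain rule, it extends Proposition 1 of Yang (2000) to fewer than $\operatorname{add}(\mathcal N)$ prediction strategies. Write $R_{\rm pred}(P;n;\delta)$ for the average K-L risk in predicting the first $n+1$ terms of a process with law $P$. Then
$$R_{\rm pred}(P;n;\delta)\le R_{\rm pred}(P;n;\delta_j)+\frac{a_n}{n+1}\quad\text{for all }j,\ P\text{ and }n\ge n_j.\tag{7}$$
On $[0,1]$ the threshold is sharp by Theorem 2.

For binary data another cardinal appears. A set $Y\subset\{0,1\}^{\mathbb N}$ is *null-additive* if $Y+N$ is null whenever $N$ is, for addition modulo 2 and coin-tossing measure. Let $\operatorname{non}(\mathcal{NA})$ be the least size of a set that is not null-additive.

**PROPOSITION 1.** *For binary sequences, (7) can be achieved for every collection of $\kappa$ prediction strategies and every $a_n\to\infty$ if and only if $\kappa<\operatorname{non}(\mathcal{NA})$.*

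Related links between this combinatorics and code length occur in algorithmic randomness; see Kihara and Miyabe (2015).

## 6. Proofs

For $h:\mathbb N\to\mathbb N$, a *slalom of width $h$* is a sequence of sets $S(k)\subset\mathbb N$ with $|S(k)|\le h(k)$. It *captures* $z\in\mathbb N^{\mathbb N}$ if $z(k)\in S(k)$ for all large $k$. It *meets* $z$ if this holds for infinitely many $k$.

In the following lemma, (a) and (b) are due to Bartoszyński (1984), (c) to Bartoszyński (1987), following work of Miller, and (d) to Pawlikowski (1985). See Cardona and Mejía (2023), Sections 3–5 and 8.

**LEMMA 1.** *Let $h(k)\to\infty$, and consider slaloms of width $h$.*

(a) *The least size of a set $Z$ such that no slalom captures all its members is $\operatorname{add}(\mathcal N)$.*

(b) *The least size of a set of slaloms such that every $z$ is captured by one of them is $\operatorname{cof}(\mathcal N)$.*

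(c) *The least size of a set $Z$ such that no slalom meets all its members is $\operatorname{cov}(\mathcal M)$.*

(d) *If $Z$ in (a) must lie in some product of finite sets, the least size is $\operatorname{non}(\mathcal{NA})$.*

The next two lemmas turn slaloms into strategies and strategies into slaloms.

**LEMMA 2.** *Fix $1\le a_n\to\infty$ and $A\ge1$. For each of the following statements there are a width $h\to\infty$, a code $c_\delta\in\mathbb N^{\mathbb N}$ for every strategy $\delta$, and a strategy $\delta_S$ for every slalom $S$ of width $h$, such that the statement holds.*

(a) *If $S$ captures $c_\delta$, then $q_{\delta,n}\le e^{a_n}q_{\delta_S,n}$ a.e. for all large $n$.*

(b) *If $n\ge2$ and $c_\delta(n)\in S(n)$, then $r(f;n;\delta_S)\le C_A\{r(f;\lfloor n/2\rfloor;\delta)+a_n/n\}$ for all $f\le A$.*

**PROOF.** (a) Choose $N_1<N_2<\cdots$ so that $a_n\ge\log(6\cdot4^m)$ whenever $m\ge2$ and $n>N_{m-1}$. Let $\mathcal D_m$ be a countable dense subset of $L_1(\mu^{N_m+1})$ containing $0$. Define the countable sets
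$$\mathcal C_{m,k}=\{|g-g'|:\ g,g'\in\mathcal D_m,\ \|g-g'\|_1\le5\cdot4^{-k}\}.$$

Given $\delta$ and $m$, put $g_0=0$ and choose $g_k\in\mathcal D_m$ with $\|g_k-q_{\delta,N_m}\|_1\le4^{-k}$ for $k\ge1$. Then $c_\delta(m,k):=|g_k-g_{k-1}|$ belongs to $\mathcal C_{m,k}$. The errors are summable, so $g_k\to q_{\delta,N_m}$ a.e., and
$$q_{\delta,N_m}\le\sum_{k\ge1}c_\delta(m,k)\quad\text{a.e.}\tag{8}$$
After enumerating $\mathbb N^2$ and each $\mathcal C_{m,k}$, we may regard $c_\delta$ as a member of $\mathbb N^{\mathbb N}$. Take $h(m,k)=2^{m+k}$, which tends to infinity along the enumeration.

Given sets $S(m,k)\subset\mathcal C_{m,k}$ of this width, put
$$G_m=1+\sum_{k\ge1}\sum_{c\in S(m,k)}c .$$
Its integral is at most $1+\sum_k2^{m+k}\cdot5\cdot4^{-k}\le6\cdot2^m$. Normalize $G_m$ to a density and append independent uniform coordinates. This defines a strategy $\eta_m$. Let $\delta_S$ be the mixture of the $\eta_m$ with weights $2^{-m}$.

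Suppose $S$ captures $c_\delta$. Only finitely many pairs $(m,k)$ are missed, so for all large $m$ every term of (8) occurs in $G_m$. Hence $q_{\delta,N_m}\le6\cdot2^mq_{\eta_m,N_m}$ a.e. Integrating out the last coordinates gives, for $N_{m-1}<n\le N_m$,
$$q_{\delta,n}\le6\cdot2^mq_{\eta_m,n}\le6\cdot4^mq_{\delta_S,n}\le e^{a_n}q_{\delta_S,n}\quad\text{a.e.}$$

(b) Put $l=\lfloor n/2\rfloor$, and let $K$ be the closed convex set of densities bounded by $A$. The $K$-valued estimators based on $l$ observations form a subset of the separable space $L_2(\mu^{l+1})$. Enumerate a countable dense subset of them.

Given $\delta$, project $\hat f_{\delta,l}$ onto $K$ in $L_2(\mu)$, using the uniform density when it is not square integrable. This does not increase the loss at any $f\in K$. Let $c_\delta(n)$ index an estimator $\tilde f$ within squared $L_2(\mu^{l+1})$ distance $A^{-l}/n$ of the projection. Since $f^{\otimes l}\le A^l$,
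$$E\|f-\tilde f\|_2^2\le2r(f;l;\delta)+2/n\qquad(f\in K).$$

Take $h(n)=\lfloor e^{a_n}\rfloor$. At sample size $n$, the strategy $\delta_S$ evaluates the estimators listed in $S(n)$ on the first $l$ observations and adds the uniform density to the list. It then combines these at most $2e^{a_n}$ densities using the remaining observations. Applying (3) conditionally on the first $l$ observations proves the bound. □

**LEMMA 3.** *Fix $0<\rho_n\to0$. There are integers $m_1<m_2<\cdots$, a width $h\to\infty$, and a slalom $S_\delta$ of width $h$ for every strategy $\delta$, such that*
$$z(k)\notin S_\delta(k)\quad\Longrightarrow\quad e_n(z;\delta)>k\rho_n\ \text{ for }m_k\le n<m_{k+1}.$$

**PROOF.** If $z(k)\ne z'(k)$, then $\int(f_z-f_{z'})\varphi_{\nu(k,z(k))}\,d\mu=t_k$. Therefore $\|f_z-f_{z'}\|_1\ge t_k/\sqrt2$. Let
$$B_{n,k}=\{z(k):\ z\in\mathbb N^{\mathbb N},\ e_n(z;\delta)\le t_k^2/18\},$$
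and choose one such $z$ for each element of $B_{n,k}$.

The corresponding events $\{\|\hat f_{\delta,n}-f_z\|_1<t_k/3\}$ are disjoint, because $2/3<1/\sqrt2$. By Markov's inequality, each has probability at least $1/2$ under its own $f_z$. As $f_z\le3/2$, each has $\mu^n$-measure at least $(2/3)^n/2$. Thus $|B_{n,k}|\le2(3/2)^n$.

Choose increasing $m_k$ with $\rho_n\le t_k^2/(18k)$ for $n\ge m_k$. Let $S_\delta(k)$ be the union of the $B_{n,k}$ over $m_k\le n<m_{k+1}$. Its size is at most $h(k)=\lceil4(3/2)^{m_{k+1}}\rceil$, which does not depend on $\delta$. The implication follows from the definition of $B_{n,k}$. □

**PROOF OF THEOREM 1.** By Lemma 1(a), one slalom captures all the codes $c_{\delta_j}$. Apply the two parts of Lemma 2. Inequality (6) follows from (5) and (1). □

**PROOF OF THEOREM 2.** Parts 1 and 2 follow from Lemma 3, with $Z$ taken from Lemma 1(a) and 1(c), respectively.

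Part 3 adapts the argument against universal codes on infinite alphabets. Let $I_{k,l}=(2^{-\nu(k,l)},2^{1-\nu(k,l)}]$. These intervals are disjoint. Let $U_{k,l}$ be the uniform density on $I_{k,l}$, and put
$$u_z=\sum_{k\ge1}2^{-k}U_{k,z(k)}.$$
Given $\delta$, let $g_{n,l}$ be the mean of $\hat f_{\delta,n}$ when the data are drawn from $U_{1,l}$. Let $Q$ be the probability measure with density $g=\sum_{n\ge0,\,l\ge1}2^{-n-l-1}g_{n,l}$.

Suppose $R(u_z;n;\delta)<\infty$ for some $n$. With probability $2^{-n}$ all observations fall in $I_{1,z(1)}$, and given this they are i.i.d. from $U_{1,z(1)}$. By convexity,
$$D(u_z\|g_{n,z(1)})\le2^nR(u_z;n;\delta),$$
so $D_0:=D(u_z\|g)$ is finite. Reducing the observation to the indicator of $I_{k,z(k)}$ gives
$$D_0\ge2^{-k}\log\{1/Q(I_{k,z(k)})\}-\log2.$$
Thus $Q(I_{k,z(k)})\ge\exp(-3^k)$ for all large $k$.

It follows that $z$ is captured by the slalom $S(k)=\{l:Q(I_{k,l})\ge\exp(-3^k)\}$. This slalom depends only on $\delta$ and has width $\lfloor\exp(3^k)\rfloor$. Take $Z$ from Lemma 1(a) for this width. The densities $u_z$, $z\in Z$, have the stated property. □

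Before turning to classes, we verify the minimax rates used. If $f$ has values in $[1/2,3/2]$ and $g$ is any density, comparison with Hellinger distance gives
$$D(f\|g)\ge\|f-\min(g,3/2)\|_2^2/6.$$
If also $g\ge1/2$, then $D(f\|g)\le2\|f-g\|_2^2$. By projecting onto the densities with values in $[1/2,3/2]$, we see that the two minimax risks are of the same order for every class of such densities.

For $\mathcal E_z$, put $m=\lceil n^{1/(2s+1)}\rceil$. Estimating the first $m$ coefficients by sample means and projecting gives risk $O(m/n+m^{-2s})$. On the hypercube $\theta_k=\pm Lm^{-s-1/2}$, $k\le m$, neighbors have divergence $O(1/n)$, so Assouad's lemma gives a lower bound of order $m^{-2s}$. Hence $\mathcal E_z$ is regular with rate $n^{-2s/(2s+1)}$.

**PROOF OF THEOREM 3.** For each class $\mathcal F$, choose a strategy whose maximum risk is at most twice the minimax risk at every $n\ge0$. Let $c_{\mathcal F}$ be its code from the appropriate part of Lemma 2, with $a_n=\log(n+3)$.

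Suppose $S$ captures $c_{\mathcal F}$. By (1), (4) and regularity, $\bar\delta_S$ is optimal for $\mathcal F$ in the K-L case, and $\delta_S$ is optimal in the $L_2$ case. In the $L_2$ case, if $S$ only meets $c_{\mathcal F}$, then $\delta_S$ is optimal along a subsequence. By Lemma 1, therefore, collections of size below $\operatorname{add}(\mathcal N)$ have adaptive strategies, and $\operatorname{cof}(\mathcal N)$ strategies suffice for all classes. Likewise, collections of size below $\operatorname{cov}(\mathcal M)$ admit $L_2$ adaptation along subsequences.

Conversely, apply Lemma 3 with $\rho_n=n^{-2s/(2s+1)}$. If $\delta$ is optimal for $\mathcal E_z$ under either loss, then $S_\delta$ captures $z$. If it is optimal along a subsequence, then $S_\delta$ meets $z$. Parts (a)–(c) of Lemma 1 now give the three opposite bounds, using only the classes $\mathcal E_z$. □

**PROOF OF THEOREM 4.** We use the initial segments of $b$, as is done for slaloms of bounded width in Goldstern and Shelah (1993). Let $i_k(b)$ be the integer with binary digits $1b_1\cdots b_k$. Let $\psi:\mathbb R\to[0,1]$ be $C^\infty$, supported in $(3/4,3/2)$, with $\psi(1)=1$. Put $\varepsilon_k=2^{-k^2}$ and
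$$p_{b,t}=1+\frac18\Big\{t\varphi_1+\sum_{k\ge1}\varepsilon_k\psi(2^kt)\varphi_{i_k(b)}\Big\}.$$
For each $t$, at most one term of the sum is nonzero, so $p_{b,t}$ is a density with values in $[1/2,3/2]$. A derivative of total order $j$ of the $k$th term is $O(2^{jk}\varepsilon_k)$, which proves smoothness. Together with orthogonality, it also gives
$$|t-t'|/8\le\|p_{b,t}-p_{b,t'}\|_2\le C|t-t'|.$$
The estimator $\hat t=8n^{-1}\sum_i\varphi_1(X_i)$, truncated to $[0,1]$, has mean squared error $O(1/n)$. With the two-point lower bound, this shows that the minimax rate is $1/n$.

For countably many $b$, compute $\hat t$ from half the sample. Use the other half to mix the constant strategies $p_{b,\hat t}$. By (1) and (2), the averaged mixture has K-L risk $O(1/n)$ on each model. Its values lie in $[1/2,3/2]$, so the same holds under squared $L_2$ loss.

Now suppose one strategy is optimal for uncountably many $b$. Then there are an integer $C$ and an infinite set of $b$ for which
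$$\sup_tE\|p_{b,t}-\hat f_n\|_1^2\le C/n\qquad(n\ge C).\tag{9}$$
Take $N\ge5$ members of this set. Take $k$ so large that their values $i_k(b)$ are distinct and $n=\lfloor\varepsilon_k^{-2}\log N\rfloor\ge C$.

At $t=2^{-k}$, the $N$ densities have pairwise $L_1$ distances at least $\varepsilon_k/(8\sqrt2)$ and pairwise divergences at most $\varepsilon_k^2/16$. By Fano's inequality, any test among them has maximum error probability at least
$$1-\frac1{16}-\frac{\log2}{\log N}\ge\frac12.$$
Applied to the minimum distance test, this shows that the left side of (9) is at least $\varepsilon_k^2/1024$ for one of them. Therefore $C\ge(\log N)/2048$ for every $N\ge5$, a contradiction. □

**PROOF OF THEOREM 5.** Let $T_n(\theta)$ be the sum of the minimax risks of $\mathcal F_\theta$ at sample sizes $0,\ldots,n$. For each $m\ge1$ and each $\theta\in2^{-m}\{1,\ldots,2^m\}^d$, take a strategy within a factor 2 of minimax for $\mathcal F_\theta$ at every sample size. Give it weight $2^{-(d+1)m}$, and let $\delta$ be the mixture.

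The function $\lambda_m=\log(1+T_{2^m})$ is increasing on $[0,1]^d$. Comparison with the largest class gives $0\le\lambda_m\le Cm$. Call a closed dyadic cube of side $2^{-m}$ *bad* if $\lambda_m$ increases by more than 1 from its lowest corner to its highest.

The cubes form at most $d2^{m(d-1)}$ diagonal strings, in which the highest corner of each cube is the lowest corner of the next. Each string contains at most $Cm$ bad cubes. Since $\sum_mm2^{m(d-1)}2^{-m\gamma}<\infty$ for $\gamma>d-1$, the points lying in bad cubes for infinitely many $m$ form a set of dimension at most $d-1$.

Let $\theta$ be any other point, and let $2^{m-1}<n\le2^m$ with $m$ large. Apply (1) and (2) at the highest corner of a cube containing $\theta$. This gives
$$(n+1)\sup_{f\in\mathcal F_\theta}R(f;n;\bar\delta)\le(d+1)m\log2+2e\{1+T_{2^m}(\theta)\}.$$
Since $T_{2^m}(\theta)\le2T_n(\theta)$, regularity and (4) show that $\bar\delta$ is optimal for $\mathcal F_\theta$.

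For the example, let $w_{ml}$ equal $1$ on the left half of $[l2^{-m},(l+1)2^{-m})$, $-1$ on the right half and $0$ elsewhere. For $\beta\in\{1/4,1\}$ put
$$\mathcal B_\beta=\Big\{1+\frac1{16}\sum_{m\ge0}2^{-m\beta}\sum_{0\le l<2^m}y_{ml}w_{ml}:\ |y_{ml}|\le1\Big\}.$$
These densities have values in $[1/2,3/2]$, and $\mathcal B_1\subset\mathcal B_{1/4}$. The projection estimator and Assouad's lemma give the rate $n^{-2\beta/(2\beta+1)}$, as for $\mathcal E_z$.

For $v\in[0,1]$, let $g_v\in\mathcal B_{1/4}$ have signs $y_{ml}=\pm1$ given by the successive binary digits of $v$. Define
$$\mathcal F_\theta=\begin{cases}\mathcal B_1,&\theta_1+\theta_2<1,\\ \mathcal B_1\cup\{g_{\theta_1}\},&\theta_1+\theta_2=1,\\ \mathcal B_{1/4},&\theta_1+\theta_2>1.\end{cases}$$
This family is increasing. By (1) and (2), the middle classes have rate $n^{-2/3}$, so all the classes are regular. It suffices to show that any strategy has risk $O(n^{-2/3})$ at $g_v$ only for a null set of $v$.

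For $m\ge3$ put $n=2^{m-3}$ and
$$V_m=\{v:\ E_{g_v}\|\hat f_n-g_v\|_1\le2^{-m/4}/128\}.$$
Guess each $y_{ml}$ by the sign of $\int\hat f_nw_{ml}\,d\mu$. A wrong guess implies $L_1$ error at least $2^{-5m/4}/16$ on the support of $w_{ml}$. So for $v\in V_m$, fewer than a quarter of the $2^m$ guesses are wrong with probability at least $1/2$. This event has $\mu^n$-measure at least $(2/3)^n/2$.

On the other hand, for a fixed sample and uniformly distributed $v$, Hoeffding's inequality bounds the probability of the same event by $\exp(-2^m/8)=e^{-n}$. Fubini's theorem gives
$$\mu(V_m)\le2\{3/(2e)\}^n\to0.$$
K-L risk $O(n^{-2/3})$ at $g_v$ implies $L_1$ risk $O(n^{-1/3})$, and hence $v\in V_m$ for all large $m$. Such $v$ form a null set. □

**PROOF OF PROPOSITION 1.** Let $\kappa<\operatorname{non}(\mathcal{NA})$. Choose increasing $N_m$ with $a_n\ge\log(m2^{m+1})$ for $m\ge2$ and $n>N_{m-1}$. Round each value of $q_{\delta_j,N_m}$ up to a multiple of $2^{-N_m-1}$. The rounded function has total mass at most 2, and there are only finitely many such functions for each $m$.

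By Lemma 1(d), a slalom of width $m$ captures the rounded functions for all $j$. The sum of the functions in $S(m)$ has mass at most $2m$. Normalize these sums, append fair coin tosses and mix with weights $2^{-m}$, as in Lemma 2(a). This gives (5), and hence (7).

Conversely, Lemma 1(d) gives a set $Z\subset\prod_k\{1,\ldots,l_k\}$ of size $\operatorname{non}(\mathcal{NA})$ that no slalom of width $k$ captures. Encode $z\in Z$ by a binary sequence whose $k$th block has length $l_k$ and a single 1, in position $z(k)$. Let $\delta_z$ predict this sequence with certainty. Put $a_n=\log k$ when position $n+1$ lies in block $k$.

Apply (7) to the deterministic process coded by $z$. For all large $k$, the strategy $\delta$ must assign probability at least $1/k$ to its first $k$ blocks. At most $k$ strings of that length have such a probability. Their last blocks define a slalom of width $k$ capturing every $z\in Z$, a contradiction. □
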